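# A Short Proof That Most Functions Are Highly-Varying for One-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sizes of output weights in one-hidden-layer networks representing random functions are estimated. A short self-contained proof is given of Kůrková's theorem that, for large $d$, most functions of norm $2^{d/2}$ on the Boolean cube have exponentially large variations with respect to perceptrons and kernel units. One orthogonal projection replaces the concentration of measure inequality, and Chow's labelling of half-spaces replaces Schläfli's count of regions. The proof yields the stated constants for every $d\ge 1$ and recovers a factor of 2 lost in the original argument.

**Keywords:** one-hidden-layer networks, variational norm, highly-varying functions, perceptrons, kernel units, Chow parameters.

## 1 Introduction

Networks with one hidden layer of perceptrons or Gaussian units can compute every function on a finite domain, but they may need many units or large output weights. Both costs are reflected in the variation of the function with respect to the dictionary of units. This norm was defined for half-spaces by Barron [1] and for general dictionaries by Kůrková [2].

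Kůrková [3] showed that large variation is typical. Her main result [3, Theorem 3] bounds the probability that a random function on $\{0,1\}^d$ has small variation with respect to Heaviside perceptrons, signum perceptrons, or kernel units. It is derived from a bound for an arbitrary dictionary with $k$ elements [3, Theorem 2]. The argument imports three results: a lower bound on variation in Hilbert spaces [4], an exponential bound on the area of a spherical cap [5], and an estimate of the number of perceptrons obtained from Schläfli's theorem on hyperplane arrangements [6]. Tkocz [7] gave an elementary proof of the cap bound, using two enclosing balls for two ranges of angles. Later, Kůrková and Sanguineti [8, 9] derived analogous results for random binary-valued functions from Chernoff–Hoeffding bounds.

Supplying proofs of the imported results does not quite give the statements of [3]. Caps around both $g$ and $-g$ must be excluded for each unit $g$, so the argument yields $2k$ where $k$ is claimed. Also, the estimate quoted for the number of perceptrons is asymptotic, while the theorem is stated for all $d$. Neither point affects the qualitative conclusions of [3].

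In this note, we prove both theorems with their stated constants, using only basic calculus. The main step is that the area of a sphere, weighted by the absolute correlation with a unit, projects to ordinary volume. The weighted area of two opposite caps is therefore found by scaling a ball, and no volume has to be computed.

The ingredients have precedents. Testing a function by its correlations with units is the idea of [4]. The projection identity is classical and underlies Cauchy's projection formula. The resulting cap estimate appears, for a restricted range of angles, in Brieden et al. [10]. The closest derivation we know is that of Aldaz and Pérez Lázaro [11], who insert the same weight and then estimate a ratio of Gamma functions; we use a second moment instead. The labelling of half-spaces is due to Chow [12], and its use for counting them is well known (see, e.g., [13, Chapter 5]). Our contribution is the short complete proof obtained from these ideas.

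Section 2 fixes notation. Section 3 treats arbitrary finite dictionaries, and Section 4 treats perceptrons and kernel units. Section 5 compares the proof with earlier ones.

## 2 Preliminaries

We identify real-valued functions on a set of $m$ points with vectors in $\mathbb{R}^m$, equipped with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $S_r^{m-1}$ for the sphere of radius $r$ centered at the origin and $\mu$ for its surface measure, normalized to have total mass 1.

A *dictionary* is a set $G\subset\mathbb{R}^m$ of functions computed by hidden units. All dictionaries in this note are finite. A one-hidden-layer network computes a linear combination of elements of $G$, whose coefficients are the *output weights*. The *$G$-variation* is the Minkowski functional of $\operatorname{conv}(G\cup -G)$, that is,

$$\|f\|_G=\min\Big\{\sum_{g\in G}|w_g| \;\Big|\; f=\sum_{g\in G}w_g\,g\Big\},$$

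with $\|f\|_G=\infty$ for $f\notin\operatorname{span}G$. For a given sphere and $\alpha\in(0,\pi/2)$, let

$$V_\alpha(G):=\Big\{f\in S_r^{m-1}\;\Big|\;\|f\|_G\ge\frac1{\cos\alpha}\Big\}.$$

Put $\vartheta(t)=1$ for $t\ge0$, $\vartheta(t)=0$ for $t<0$, and $\operatorname{sgn}=2\vartheta-1$. On the cube $\{0,1\}^d$, where $m=2^d$, the dictionaries of *Heaviside perceptrons*, *signum perceptrons*, and *units induced by a kernel* $K$ are

$$H_d:=\{x\mapsto\vartheta(v\cdot x+b)\mid v\in\mathbb{R}^d,\ b\in\mathbb{R}\},$$

$$P_d:=\{x\mapsto\operatorname{sgn}(v\cdot x+b)\mid v\in\mathbb{R}^d,\ b\in\mathbb{R}\},$$

$$F_K:=\{K(\cdot,x)\mid x\in\{0,1\}^d\}.$$

## 3 Variations with Respect to Finite Dictionaries

The following theorem is [3, Theorem 2], extended to units of unequal norms.

**Theorem 1.** *Let $m\ge2$ and $k\ge1$ be integers, $r>0$, $\alpha\in(0,\pi/2)$, and let $G\subset\mathbb{R}^m$ consist of at most $k$ vectors, each of norm at most $r$. Then on $S_r^{m-1}$,*

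$$\mu(V_\alpha(G))\ge1-k\,e^{-m(\cos\alpha)^2/2}.$$

**Proof.** By scaling, assume that $r=1$. Let $W$ be the complement of $V_\alpha(G)$ in the sphere. Each $f\in W$ can be written as $\sum w_g\,g$ with $\sum|w_g|<1/\cos\alpha$. Since $1=\sum w_g\langle f,g\rangle$, some $g\in G$ satisfies $|\langle f,g\rangle|>\cos\alpha$, and then so does the unit vector $z=g/\|g\|$. Thus $W$ is covered by at most $k$ sets

$$D_z:=\{f\in S_1^{m-1}\mid|\langle f,z\rangle|>\cos\alpha\}.$$

Fix $z$. The two hemispheres with poles $\pm z$ are the graphs $f=y\pm h(y)z$ over the unit ball of $z^\perp$, where $h(y)=\sqrt{1-\|y\|^2}$. Their area element is

$$\sqrt{1+\|\nabla h\|^2}\;dy=\frac{dy}{h(y)}=\frac{dy}{|\langle f,z\rangle|}.$$

So the measure $|\langle f,z\rangle|\,d\mu$ projects to a constant multiple of volume on this $(m-1)$-dimensional ball. The set $D_z$ is the part of the sphere lying over the smaller ball $\|y\|<\sin\alpha$. Hence

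$$\mu(D_z)\cos\alpha\le\int_{D_z}|\langle f,z\rangle|\,d\mu=(\sin\alpha)^{m-1}\int|\langle f,z\rangle|\,d\mu\le\frac{(\sin\alpha)^{m-1}}{\sqrt m}.$$

The last step is the Cauchy–Schwarz inequality: the integral $\int\langle f,z\rangle^2d\mu$ equals $1/m$, because it does not depend on $z$ and sums to 1 over an orthonormal basis. Writing $u=(\cos\alpha)^2$, we obtain

$$\mu(W)\le k\,\sqrt{\frac{(1-u)^{m-1}}{mu}}. \tag{1}$$

It remains to deduce that $\mu(W)\le ke^{-mu/2}$. If $k=1$, then $W$ lies on a line and has measure zero. If $mu\le2\ln k$, the required bound is at least 1. So assume that $k\ge2$ and $mu>2\ln k$. The inequality $1+t\le e^t$, applied $m-2$ times with $t=-u$ and once with $t=1-2u$, gives

$$(1-u)^{m-1}e^{mu}\le(1-u)e^{2u}\le\frac e2<2\ln2<mu,$$

where $e/2<1.36$ and $2\ln 2>1.38$. Thus the square root in (1) is less than $e^{-mu/2}$. $\square$

The statement in [3] also admits $m=1$, but nothing is lost by omitting this case. For $m=1$ and $k\ge2$ the bound is negative. For $m=k=1$ it is false, since $V_\alpha(\{1\})$ is empty on $S_1^0=\{-1,1\}$.

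## 4 Variations with Respect to Perceptrons and Kernel Units

One set of functions serves for both types of perceptrons. We count it by Chow's argument [12]. Prescribing the value at one vertex makes the number of available labels exactly $2^{d^2}$.

**Proposition 1.** *For $d\ge1$, let $Q_d:=\{p\in P_d\mid p(1,\dots,1)=-1\}$. Then $\operatorname{card}Q_d\le2^{d^2}$.*

**Proof.** For $p\in Q_d$ put $T=p^{-1}(1)$, and label $p$ by

$$\Big(\operatorname{card}T,\ \sum_{x\in T}x_1,\ \dots,\ \sum_{x\in T}x_d\Big).$$

The entries are nonnegative integers. As $(1,\dots,1)\notin T$, the first is less than $2^d$ and the others are less than $2^{d-1}$. So there are at most $2^d(2^{d-1})^d=2^{d^2}$ labels.

If $T$ and $T'$ have the same label, then every affine function has equal sums over $T$ and $T'$, and hence over $T\setminus T'$ and $T'\setminus T$. An affine function defining $p$ is nonnegative on $T\setminus T'$ and negative on $T'\setminus T$. Therefore $T'\setminus T$ is empty, and $T=T'$ because their cardinalities agree. $\square$

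We can now prove the main theorem [3, Theorem 3]. We correct two evident misprints in its statement: $V_\alpha$ lies in the sphere carrying $\mu$, and part (ii) concerns $P_d$.

**Theorem 2.** *Let $d\ge1$, $\alpha\in(0,\pi/2)$, and let $\mu$ be the uniform probability measure on the sphere of radius $2^{d/2}$ in the space of real-valued functions on $\{0,1\}^d$. Then*

*(i)* $\mu(V_\alpha(H_d))\ge1-2^{d^2}e^{-2^d(\cos\alpha)^2/2}$;

*(ii)* $\mu(V_\alpha(P_d))\ge1-2^{d^2}e^{-2^d(\cos\alpha)^2/2}$;

*(iii)* $\mu(V_\alpha(F_K))\ge1-2^{d}e^{-2^d(\cos\alpha)^2/2}$ *for every kernel $K$ whose units have norms at most $2^{d/2}$.*

**Proof.** A small increase of the bias $b$ removes the zeros of $v\cdot x+b$ from the cube without changing the perceptron. So $P_d=-P_d$, and hence $P_d=Q_d\cup-Q_d$. Each element of $H_d$ is the average of a signum perceptron and the constant $1\in P_d$. Thus for every $f$,

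$$\|f\|_{H_d}\ge\|f\|_{P_d}=\|f\|_{Q_d}.$$

All elements of $Q_d$ have norm $2^{d/2}$, so (i) and (ii) follow from Proposition 1 and Theorem 1 with $G=Q_d$, $m=2^d$, and $r=2^{d/2}$. Part (iii) is Theorem 1 with $G=F_K$ and $k=2^d$. $\square$

The norm condition in (iii) is among the hypotheses of [3, Theorem 3]. It holds automatically for a symmetric positive semidefinite kernel with $K(x,x)\le1$, such as the Gaussian, because $K(x,y)^2\le K(x,x)K(y,y)\le1$.

Choosing $\cos\alpha=2^{-d/4}$ gives the conclusion about tractability drawn in [3].

**Corollary 1.** *Let $G$ be one of the dictionaries in Theorem 2. With probability at least $1-2^{d^2}e^{-2^{d/2}/2}$ over $f$ drawn from $\mu$, every representation $f=\sum_{i=1}^n w_ig_i$ with $g_i\in G$ satisfies $\sum_{i=1}^n|w_i|\ge2^{d/4}$. In particular, it has $n\ge2^{d/8}$ or $\max_i|w_i|\ge2^{d/8}$.*

## 5 Discussion

Our proof shares its outline with [3]: there are few units, and each is well correlated with few functions. In [3], the work behind both assertions lies in the cited results, and this is the work that has been reduced.

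For the first assertion, the route through [6] requires an induction over hyperplane arrangements followed by an estimate of a sum of binomial coefficients. Proposition 1 uses a single injection and gives $2^{d^2}$ directly. It also covers $d=1$, where $H_1$ and $P_1$ have four elements and the bound $2^{d^2}$ on their cardinalities fails.

For the second assertion, one projection treats all angles and both signs of a unit together. The enclosing-ball proof [5, 7] needs two constructions to cover all angles and gives $2k$ in Theorem 1. The sharper estimate in [11] needs the formula for the volume of a ball and the log-convexity of the Gamma function. The familiar bound $\frac12(\sin\alpha)^{m-1}$ for one cap (see, e.g., [14, Chapter 5]) does not suffice by itself: for $m=k=2$ and $(\cos\alpha)^2=3/4$ it gives only $\mu(W)\le1$, whereas $2e^{-3/4}<1$ is required.

The shorter argument also gives slightly more. Whenever $k\ge2$ and the bound of Theorem 1 is positive, the intermediate estimate (1) is strictly stronger.
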